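# Limit points of the central path for frictional contact problems without convex relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Acary, Armand, Nguyen and Shpakovych proved that, under the Slater hypothesis and strict complementarity, the central path of the convex relaxation of a frictional contact problem converges to the analytic center of the optimal reactions. We extend this theorem to the non-monotone problem. We allow sliding and rolling friction, a contact matrix of any rank, and a family of contact laws joining the relaxation to Coulomb's law. The mass matrix is positive definite.

For every law in the family, a strictly complementary limit satisfying a transversality condition is *centered*: it minimizes an explicitly tilted barrier. For the relaxation this gives back the known theorem. For Coulomb's law neither condition is needed. A solution is then a limit of central points with vanishing equilibrium residual if and only if it is centered and passes a test made of finitely many linear programs.

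For Coulomb's law under the Slater hypothesis, we also show that for almost every load the limits of the exact central paths are precisely the strictly complementary centered solutions. Their number is finite and odd, even when the solutions form a continuum, and each is reached by a single analytic path. For almost every load the limit is unique when the friction is below a threshold depending on that load.

## 1 Introduction

A table on four legs, a grasped object and a granular packing usually have more contacts than are needed to hold them. After discretization, one time step of such a system with Coulomb friction becomes a complementarity problem over second order cones, linking the reactions to the modified velocities of de Saxcé and Feng [7]. It has a solution under a Slater hypothesis [3]. Uniqueness can fail because the problem is not monotone, and also because the contacts are redundant. The computed solution may then depend on the algorithm and on its parameters [16]. It is therefore useful to know which solutions a given method selects.

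For interior point methods, Acary, Armand, Nguyen and Shpakovych [1] answered this question for a convex relaxation, in which the velocity modification is dropped or frozen. Under the Slater hypothesis and strict complementarity, the central path converges to the analytic center of the optimal reactions [1, Theorem 1]. They state the analogue for rolling friction without proof, and name the original Coulomb model as the next step.

Much is known about central paths of optimization problems. Without strict complementarity, the limit in semidefinite optimization need not be the analytic center [9]. Descriptions of the limit are given in [5, 10, 17], and recent work on reparametrizing the path is in [14]. Wright and Orban [18] and Okuno [15] obtain convergence to the analytic center of the multipliers for nonconvex programs with degenerate constraints, under strict complementarity and second order conditions. These results do not apply to Coulomb friction, whose equations are not the optimality system of a minimization problem.

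Continuation methods for non-monotone complementarity problems are classical [13]. For the Coulomb problem, Acary and Armand [2] announce an interior point method combined with path following, and the simulator Dojo [12] uses a related but different perturbation. We have seen only part of the abstract [2], and we do not claim the existence of convergent paths as new. We know of no earlier characterization of their limits.

The article is organized as follows. Section 2 introduces a family of laws containing both the relaxation and Coulomb's law, and Section 3 gives the basic properties of their central paths. Section 4 extends [1, Theorem 1] to the whole family, for strictly complementary and transversal limits. Section 5 contains the main result: for Coulomb's law, a necessary and sufficient condition for a solution to be a limit of central points with vanishing equilibrium residual. It needs no strict complementarity, no rank condition and no bound on the friction. Section 6 treats the exact paths for Coulomb's law under the Slater hypothesis, for almost every load. Section 7 gives examples which delimit the statements.

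Several of the tools have precedents. The range condition characterizing a center and the rescaling of the displacement by the barrier parameter appear in [8, 15, 18]. Proving oddness through a logarithmic perturbation goes back to Harsanyi [11]. Our treatment of degenerate limits is related to the closure of a reciprocal linear space, used for linear programs in [6], and the test in Section 5 resembles facial reduction.

## 2 Mechanical models

There are $n$ contacts and $m$ degrees of freedom. Contact $i$ carries a nonempty set $J_i$ of *friction blocks*. These sets are disjoint, and $\nu=\sum_i|J_i|$. The reaction at contact $i$ is $r_i=(r_{i0},(\bar r_j)_{j\in J_i})$, where $r_{i0}$ is a scalar and each $\bar r_j$ is a vector. The relative velocity $u_i$ is split in the same way. One block per contact gives the frictional contact model of [1], and two blocks give its rolling friction model.

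When $i$ and $j$ occur in the same formula, $j\in J_i$. For a set $\mathsf X$ of blocks, $\mathsf X_i=\mathsf X\cap J_i$.

As in [1, Section 3], the friction coefficients are absorbed into the data $H$ and $w$. The cone of reactions and its dual are then
$$\mathcal F=\{r:\|\bar r_j\|\le r_{i0}\ \text{for all } j\},\qquad \mathcal F^*=\Big\{u:\sum_{j\in J_i}\|\bar u_j\|\le u_{i0}\ \text{for all } i\Big\}.$$
Let $M\in\mathbb R^{m\times m}$ be symmetric positive definite and let $\theta\in[0,1]^n$. For a *load* $f\in\mathbb R^m$, we consider
$$Mv+f=H^\top r,\qquad u=Hv+w,\qquad \mathcal F^*\ni u+\Phi(u)\perp r\in\mathcal F, \tag{1}$$
where $\Phi_i(u)=(\theta_i\sum_{j\in J_i}\|\bar u_j\|,0)$. The choice $\theta=0$ is the convex problem of [1, Theorem 1]. The choice $\theta=\mathbf 1=(1,\dots,1)$ is Coulomb's law, that is, the original model (1) of [1].

We write $H_i$ for the row of $H$ giving $u_{i0}$ and $\bar H_j$ for the rows giving $\bar u_j$. Throughout, $u=Hv+w$ and $u^k=Hv^k+w$, and we write $u_{i0}(x)$, $\bar u_j(x)$ for the components of $Hx+w$. Set
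$$\kappa_i=1-\theta_i,\qquad c_i(u)=u_{i0}-\kappa_i\sum_{j\in J_i}\|\bar u_j\|.$$
Since
$$r^\top(u+\Phi(u))=\sum_i r_{i0}c_i(u)+\sum_j\big(r_{i0}\|\bar u_j\|+\bar r_j^\top\bar u_j\big), \tag{2}$$
the last condition in (1) is equivalent to
$$r\in\mathcal F,\qquad c_i(u)\ge0,\qquad r_{i0}c_i(u)=0,\qquad \|\bar u_j\|\,\bar r_j=-r_{i0}\bar u_j. \tag{3}$$
A pair $(v,r)$ satisfying (3) is called a *state*. The *load of a pair* $(v,r)$ is $H^\top r-Mv$. Thus the solutions of (1) are the states with load $f$.

## 3 Basic properties

Let $F(r)=-\sum_j\log(r_{i0}^2-\|\bar r_j\|^2)$. A pair $(v,r)$ is a *central point* with parameter $\mu>0$ if
$$r\in\operatorname{int}\mathcal F,\qquad u+\Phi(u)=-\mu\nabla F(r). \tag{4}$$
With one block per contact, this is $(u+\Phi(u))\circ r=2\mu e$ in Jordan algebra notation. For $\theta=0$, the central points with load $f$ form the central paths studied in [1].

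Define
$$g_i(r)=\sum_{j\in J_i}\frac{2}{r_{i0}+\|\bar r_j\|},\qquad \gamma_j(r)=\frac{-2\bar r_j}{r_{i0}^2-\|\bar r_j\|^2}.$$
Subtracting the norms of the tangential equations from the normal equation turns (4) into
$$c_i(u)=\mu g_i(r),\qquad \bar u_j=\mu\gamma_j(r). \tag{5}$$
These equations can be solved for $r$. Let $\chi(\sigma,b)=\sigma+\sqrt{\sigma^2+b^2}-b$.

**Lemma 1.** *Given $u$ and $\mu>0$, system (4) has a solution $r$ if and only if $c_i(u)>0$ for all $i$. This solution, denoted by $R_\mu(u)$, is unique and continuous in $u$. It is given by*
$$c_i(u)=\sum_{j\in J_i}\chi(\sigma_i,\|\bar u_j\|),\qquad r_{i0}=\frac{\mu}{\sigma_i},\qquad \bar r_j=\frac{-r_{i0}\,\bar u_j}{\sigma_i+\sqrt{\sigma_i^2+\|\bar u_j\|^2}}, \tag{6}$$
*where $\sigma_i$ is the unique positive root of the first equation. Moreover,*
$$|J_i|\mu\le r_{i0}c_i(u)\le2|J_i|\mu,\qquad r^\top(u+\Phi(u))=2\nu\mu. \tag{7}$$

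Suppose that central points with parameters $\mu_k\to0$ and loads $f^k\to f$ converge to $(v,r)$. By (7), $(v,r)$ solves (1). We call such a solution *attainable*. If the sequence can be chosen with $f^k=f$, we call it a *limit point* for $f$. Attainability allows a vanishing residual in the equilibrium equation, while $u=Hv+w$ and (4) hold exactly.

**Assumption 1** (Slater hypothesis). *There is $v^\circ$ with $Hv^\circ+w\in\operatorname{int}\mathcal F^*$.*

**Proposition 1.** *Let Assumption 1 hold.*

*(i) Central points with bounded parameters and bounded loads form a bounded set.*

*(ii) For every $f$ and $\mu>0$, the zeros of $T(v)=Mv+f-H^\top R_\mu(Hv+w)$ in $\Omega=\{v:c_i(u)>0\text{ for all }i\}$ form a compact set, and the Brouwer degree of $T$ at $0$ is one.*

*(iii) Every load $f$ has a limit point. Every limit point is the limit of a continuous path $(v(\mu),r(\mu))$ of central points with load $f$.*

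The proofs of Lemma 1 and Proposition 1 use standard arguments and are in Appendix A.

We shall also use the following facts on semialgebraic sets [4, Chapters 2 and 9]. Taking the closure preserves dimension, and a semialgebraic map does not increase it. A discrete semialgebraic set is finite. The critical values of a smooth semialgebraic map into $\mathbb R^m$ form a semialgebraic set of dimension less than $m$.

## 4 Central paths related to a non-associated law

To a state $(v,r)$ we attach its loaded contacts, and the stuck and saturated blocks of these contacts:
$$\mathsf P=\{i:r_{i0}>0\},\qquad \mathsf B=\{j:\|\bar r_j\|<r_{i0}\},\qquad \mathsf S=\{j:\|\bar r_j\|=r_{i0}>0\}.$$
The pair $(\mathsf P,\mathsf B)$ is the *pattern* of the state. For $j\in\mathsf S$, let $h_j=-\bar r_j/r_{i0}$. By (3),
$$c_i(u)=0\ \ (i\in\mathsf P),\qquad \bar u_j=0\ \ (j\in\mathsf B),\qquad \bar u_j=\|\bar u_j\|h_j\ \ (j\in\mathsf S). \tag{8}$$
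The degenerate contacts and blocks are
$$\mathsf D=\{i\notin\mathsf P:c_i(u)=0\},\qquad \mathsf E=\{j\in\mathsf S:\bar u_j=0\}.$$
The state is *strictly complementary* if both sets are empty. For $\theta=0$, the existence of such a solution is Assumption 2 of [1], or Assumption 3 of [1] for rolling friction.

Define a matrix $A_\kappa$ and a vector $G(r)$, both indexed by $i\in\mathsf P$ and $j\in\mathsf B$, by
$$\begin{aligned}(A_\kappa)_i&=H_i-\kappa_i\sum_{j\in\mathsf S_i}h_j^\top\bar H_j, & G_i(r)&=g_i(r)+\kappa_i\sum_{j\in\mathsf B_i}\|\gamma_j(r)\|,\\ (A_\kappa)_j&=\bar H_j, & G_j(r)&=\gamma_j(r).\end{aligned}$$
Let $A_{\mathbf 1}$ be the matrix obtained by setting every $\kappa_i$ to one. With $\rho=((r_{i0})_{i\in\mathsf P},(\bar r_j)_{j\in\mathsf B})$, we have $H^\top r=A_{\mathbf 1}^\top\rho$.

We say that the state is *centered* if
$$G(r)\in\operatorname{range}A_\kappa. \tag{9}$$
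To interpret this condition, consider the barrier
$$\psi(\rho')=-\sum_{j\in\mathsf B}\log\big((\rho'_{i0})^2-\|\bar\rho'_j\|^2\big)-\sum_{j\in\mathsf S}\log\rho'_{i0},$$
defined where $\rho'_{i0}>0$ for $i\in\mathsf P$ and $\rho'_{i0}>\|\bar\rho'_j\|$ for $j\in\mathsf B$.

**Proposition 2.** *Let $t_i=\sum_{j\in\mathsf B_i}\|\gamma_j(r)\|$. A state is centered if and only if $\rho$ is the unique solution of*
$$\min_{\rho'}\ \psi(\rho')+\sum_{i\in\mathsf P}\theta_it_i\rho'_{i0}\quad\text{s.t.}\quad A_\kappa^\top\rho'=A_\kappa^\top\rho. \tag{10}$$
*If $\theta=0$, a strictly complementary solution is centered if and only if $r$ is the analytic center of the set of optimal reactions.*

*Proof.* The objective is strictly convex. At $\rho$, the partial derivatives of $\psi$ are $-g_i(r)-t_i$ and $-\gamma_j(r)$. The gradient of the objective at $\rho$ is thus $-G(r)$, and (9) is the optimality condition of (10).

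Let $\theta=0$ and let the solution be strictly complementary. The optimal velocity is unique. By (3), the optimal reactions are the $r'\in\mathcal F$ such that $r'_i=0$ for $i\notin\mathsf P$, $\bar r'_j=-r'_{i0}h_j$ for $j\in\mathsf S$, and $A_{\mathbf 1}^\top\rho'=A_{\mathbf 1}^\top\rho$. Those in the domain of $\psi$ form the relative interior of this set. Hence (10) is the problem defining the analytic center in [1, (20) and (39)], with one term $\log r_{i0}$ for each saturated block. □

For a strictly complementary state, let
$$K=M+\sum_{j\in\mathsf S}\frac{r_{i0}}{\|\bar u_j\|}\bar H_j^\top(I-h_jh_j^\top)\bar H_j .$$
We call the state *transversal* if
$$A_\kappa z=0\ \text{ and }\ Kz\in\operatorname{range}A_{\mathbf 1}^\top\quad\Longrightarrow\quad z=0.$$
This does not require the rows of $A_\kappa$ to be independent.

**Theorem 1.** *Let $\theta\in[0,1]^n$, and let central points $(v^k,r^k)$ with parameters $\mu_k\to0$ converge to $(v,r)$.*

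*(i) We have $G(r)+\varepsilon\in\operatorname{range}A_\kappa$ for some $\varepsilon\ge0$ supported on the contacts $i$ with $\theta_i<1$ and $\mathsf S_i\ne\emptyset$. In particular, if $\theta=\mathbf 1$, then $(v,r)$ is centered.*

*(ii) If all the points have the same load $f$, and $(v,r)$ is strictly complementary and transversal, then $(v,r)$ is centered and $v^k-v=O(\mu_k)$.*

*(iii) If $\theta=0$, all the points have the same load $f$, and (1) has a strictly complementary solution, then the hypotheses of (ii) hold. Hence $r$ is the analytic center.*

Together with Proposition 1, statement (iii) gives [1, Theorem 1] and its rolling friction version.

*Proof.* (i) Let $G^k$ be given by the formula for $G$, with the index sets of $(v,r)$ and with $r^k$ in place of $r$. Then $G^k\to G(r)$. For $i\in\mathsf P$, (8) gives
$$(A_\kappa)_i(v^k-v)=c_i(u^k)+\kappa_i\sum_{j\in\mathsf B_i}\|\bar u_j^k\|+\kappa_i\sum_{j\in\mathsf S_i}\big(\|\bar u^k_j\|-h_j^\top\bar u^k_j\big).$$
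For $j\in\mathsf B$ we have $\bar H_j(v^k-v)=\bar u_j^k$. By (5),
$$A_\kappa(v^k-v)=\mu_k(G^k+\varepsilon^k),\qquad \varepsilon_i^k=\frac{\kappa_i}{\mu_k}\sum_{j\in\mathsf S_i}\big(\|\bar u^k_j\|-h_j^\top\bar u^k_j\big)\ge0, \tag{11}$$
where the block components of $\varepsilon^k$ are zero. The vectors $A_\kappa y-\varepsilon$, with $y\in\mathbb R^m$ and $\varepsilon$ as in the statement, form a polyhedral cone. This cone is closed and contains every $G^k$, so it contains $G(r)$.

(ii) Let $\delta_k=\|v^k-v\|$. Since $\bar u_j\neq0$ for $j\in\mathsf S$, Taylor's formula gives $\mu_k\varepsilon^k=O(\delta_k^2)$.

Suppose that $\delta_k\ne O(\mu_k)$. Along a subsequence, $\mu_k=o(\delta_k)$ and $(v^k-v)/\delta_k$ tends to a unit vector $z$. Dividing (11) by $\delta_k$ gives $A_\kappa z=0$.

For $i\notin\mathsf P$ we have $c_i(u)>0$, so $r_i^k=O(\mu_k)$ by (7). For $j\in\mathsf S$, formula (6) with $\sigma_i^k=O(\mu_k)$ gives
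$$\bar r_j^k=-r_{i0}^k\frac{\bar u_j^k}{\|\bar u_j^k\|}+O(\mu_k)=-r_{i0}^kh_j-\frac{r_{i0}}{\|\bar u_j\|}(I-h_jh_j^\top)\bar H_j(v^k-v)+o(\delta_k).$$
Let $\rho^k$ collect the components of $r^k$ indexed by $\mathsf P$ and $\mathsf B$. Substitution in $M(v^k-v)=H^\top(r^k-r)$ yields
$$K(v^k-v)=A_{\mathbf 1}^\top(\rho^k-\rho)+o(\delta_k).$$
Hence $Kz\in\operatorname{range}A_{\mathbf 1}^\top$, which contradicts transversality. Thus $\delta_k=O(\mu_k)$ and $\varepsilon^k\to0$. Now (11) implies (9).

(iii) Let $(v^*,r^*)$ be a strictly complementary solution, with index sets $\mathsf P^*,\mathsf B^*,\mathsf S^*$. We have $(r^k-r^*)^\top(u^k-u^*)=(v^k-v^*)^\top M(v^k-v^*)$. Using (7) and $(r^k)^\top u^*\ge0$, we obtain
$$(v^k-v^*)^\top M(v^k-v^*)+(r^*)^\top u^k\le2\nu\mu_k .$$
Both terms are nonnegative, so $v=v^*$. Moreover, (2) and (5) give
$$\sum_i r^*_{i0}\,g_i(r^k)+\sum_j(r^*_{i0}-\|\bar r^*_j\|)\,\|\gamma_j(r^k)\|\le2\nu .$$
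Therefore $\mathsf P^*\subset\mathsf P$ and $\mathsf B^*\subset\mathsf B$.

Since $c_i(u)>0$ outside $\mathsf P^*$, we have $\mathsf P=\mathsf P^*$. It follows that $\mathsf S\subset\mathsf S^*$, and $(v,r)$ is strictly complementary. Finally, $A_\kappa=A_{\mathbf 1}$. A vector $z$ as in the definition of transversality then satisfies $z^\top Kz=0$, so $z=0$. □

## 5 Central paths related to Coulomb's law

In this section and the next, $\theta=\mathbf 1$. Then $c_i(u)=u_{i0}$, and $G(r)$ has components $g_i(r)$ and $\gamma_j(r)$. The matrix $A:=A_\kappa$ consists of the rows $H_i$, $i\in\mathsf P$, and $\bar H_j$, $j\in\mathsf B$, so it depends only on the pattern. Let $N=\ker A$.

In (10) the saturated friction forces are now held fixed. For example, if $\mathsf B=\emptyset$, a state is centered when its normal forces maximize $\sum_{i\in\mathsf P}|J_i|\log r_{i0}$ among the normal forces on $\mathsf P$ with the same resultant.

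A second condition governs the degenerate indices $\alpha\in\mathsf D\cup\mathsf E$. Put $(L_\alpha,h_\alpha)=(H_i,1)$ for $\alpha=i\in\mathsf D$, and $(L_\alpha,h_\alpha)=(\bar H_j,h_j)$ for $\alpha=j\in\mathsf E$. We call a state *releasable* if there are $z_1,\dots,z_p\in N$ with the following property. For every $\alpha\in\mathsf D\cup\mathsf E$, the list
$$L_\alpha z_1,\ \dots,\ L_\alpha z_p$$
has a nonzero term, and its first nonzero term is a positive multiple of $h_\alpha$.

In mechanical terms, a small change of velocity compatible with the pattern opens the closed unloaded contacts, and makes the blocks of $\mathsf E$ slide against their friction forces. A strictly complementary state is releasable, with $p=0$.

Releasability can be decided by at most $|\mathsf D|+|\mathsf E|$ linear programs. Starting with $\mathsf X=\mathsf D\cup\mathsf E$, look for $z\in N$ such that
$$L_\alpha z\in\mathbb R_+h_\alpha\ \text{ for all }\alpha\in\mathsf X,\qquad \sum_{\alpha\in\mathsf X}h_\alpha^\top L_\alpha z=1. \tag{12}$$
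Delete from $\mathsf X$ the indices with $L_\alpha z\neq0$ and repeat. If $\mathsf X$ becomes empty, the vectors found form the required list. Conversely, for a releasable state, (12) is feasible for every nonempty $\mathsf X\subset\mathsf D\cup\mathsf E$. One takes a positive multiple of the first $z_l$ that is not annihilated by all the $L_\alpha$, $\alpha\in\mathsf X$.

We next recover $r$ from $G(r)$. Fix a pattern, unit vectors $h_j$ ($j\in\mathsf S$), numbers $a_i>0$ ($i\in\mathsf P$) and vectors $b_j$ ($j\in\mathsf B$). There is exactly one reaction with this pattern and these $h_j$ such that $g_i(r)=a_i$ and $\gamma_j(r)=b_j$. It vanishes outside $\mathsf P$, and on $\mathsf P$ it is given by
$$\begin{gathered}a_i=|\mathsf S_i|\tau_i+\sum_{j\in\mathsf B_i}\chi(\tau_i,\|b_j\|),\qquad r_{i0}=\frac1{\tau_i},\\ \bar r_j=\frac{-r_{i0}b_j}{\tau_i+\sqrt{\tau_i^2+\|b_j\|^2}}\ \ (j\in\mathsf B),\qquad \bar r_j=-r_{i0}h_j\ \ (j\in\mathsf S).\end{gathered} \tag{13}$$
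This is the computation of Lemma 1 with $\mu=1$, since a saturated block contributes $1/r_{i0}$ to $g_i(r)$.

**Lemma 2.** *Let $(v,r)$ be a state, and let $(v^k,r^k)$ be central points with $\mu_k\to0$ and $v^k\to v$. Then $r^k\to r$ if and only if both of the following hold:*

*(a) $A(v^k-v)/\mu_k\to G(r)$;*

*(b) $u^k_{i0}/\mu_k\to\infty$ for $i\notin\mathsf P$, while $\|\bar u_j^k\|/\mu_k\to\infty$ and $\bar u_j^k/\|\bar u_j^k\|\to h_j$ for $j\in\mathsf S$.*

*Proof.* The components of $A(v^k-v)$ are $u^k_{i0}$ and $\bar u_j^k$. Necessity is therefore immediate from (5).

Conversely, assume (a) and (b). By (7), $r_i^k\to0$ for $i\notin\mathsf P$. For $i\in\mathsf P$, (7) also shows that $\tau_i^k=1/r^k_{i0}$ stays in a compact subset of $(0,\infty)$. By (6) and the homogeneity of $\chi$,
$$u_{i0}^k/\mu_k=\sum_{j\in J_i}\chi\big(\tau_i^k,\|\bar u_j^k\|/\mu_k\big).$$
As $b\to\infty$, $\chi(\tau,b)\to\tau$ uniformly for bounded $\tau>0$. Every cluster point of $\tau_i^k$ therefore solves the first equation of (13) with $(a,b)=G(r)$. Its only root is $1/r_{i0}$. The last formula of (6) then gives $\bar r_j^k\to\bar r_j$. □

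We can now give the main result.

**Theorem 2.** *For Coulomb's law, a solution of (1) is attainable if and only if it is centered and releasable. In particular, every limit point is centered and releasable.*

Neither condition involves $M$ or $f$, and Assumption 1 is not needed.

*Proof.* Let central points $(v^k,r^k)$ with $\mu_k\to0$ converge to $(v,r)$. The state is centered by Lemma 2(a). Write
$$v^k-v=\zeta^k+\mu_ky^k,\qquad \zeta^k\in N,\quad y^k\in N^\perp.$$
Since $A$ is injective on $N^\perp$, (a) shows that $y^k$ is bounded. For $\alpha\in\mathsf D\cup\mathsf E$, the vector $L_\alpha(v^k-v)$ equals $u_{i0}^k$ or $\bar u_j^k$. By (b), $L_\alpha\zeta^k\ne0$ for large $k$, and
$$L_\alpha\zeta^k/\|L_\alpha\zeta^k\|\to h_\alpha .$$

Let $\mathsf X\subset\mathsf D\cup\mathsf E$ be nonempty and let $N_{\mathsf X}=N\cap\bigcap_{\alpha\in\mathsf X}\ker L_\alpha$. Projecting $\zeta^k$ onto $N\cap N_{\mathsf X}^\perp$ does not change $L_\alpha\zeta^k$ for $\alpha\in\mathsf X$. Normalize these projections and take a cluster point $z$. Then $L_\alpha z\in\mathbb R_+h_\alpha$ for all $\alpha\in\mathsf X$. These vectors do not all vanish, because $z\notin N_{\mathsf X}$. Thus (12) is feasible for every such $\mathsf X$, and the state is releasable.

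Conversely, let $Ay=G(r)$ and let $z_1,\dots,z_p$ be as in the definition of releasability. For small $t>0$, put
$$\mu=t^{p+1},\qquad v_t=v+\sum_{l=1}^pt^lz_l+t^{p+1}y .$$
Then $A(v_t-v)=\mu G(r)$, so (a) holds and $u_{i0}(v_t)>0$ for $i\in\mathsf P$. For $\alpha\in\mathsf D\cup\mathsf E$, the leading term of $L_\alpha(v_t-v)$ is a positive multiple of $t^lh_\alpha$ with $l\le p$. This gives (b) for the degenerate indices. For the other indices, (b) follows from $v_t\to v$ and (8).

Hence $r_t=R_\mu(Hv_t+w)$ is well defined, and $r_t\to r$ by Lemma 2. The loads of the central points $(v_t,r_t)$ tend to the load of $(v,r)$. □

## 6 Generic loads and small friction

For almost every load, the residual allowed in Theorem 2 can be removed. Strict complementarity of the limits then becomes a conclusion.

**Theorem 3.** *Consider Coulomb's law under Assumption 1. There is a closed semialgebraic set $Z\subset\mathbb R^m$ of dimension less than $m$, depending only on $(M,H,w)$, such that the following hold for $f\notin Z$.*

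*(i) The limit points, the attainable solutions and the strictly complementary centered solutions are the same. Their number $q$ is finite and odd.*

*(ii) For all small $\mu>0$ there are exactly $q$ central points with load $f$. They form $q$ paths, one for each limit point. Each path extends analytically to $\mu=0$, and so is within $O(\mu)$ of its limit.*

*(iii) On $\mathbb R^m\setminus Z$, the number $q$ is locally constant and the limit points are locally analytic functions of $f$.*

*Proof.* **Step 1: degenerate limits.** Fix $\mathsf P,\mathsf B,\mathsf D,\mathsf E$ with $\mathsf D\cup\mathsf E\ne\emptyset$. Consider all centered and releasable states with these index sets, whatever their load, and suppose that there is at least one. Let $N'=N\cap\bigcap_{\alpha\in\mathsf D\cup\mathsf E}\ker L_\alpha$. Releasability implies $N'\ne N$.

By (13), such a state is the image under a semialgebraic map of the following three data.

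- The velocity $v$. It lies in a fixed affine subspace parallel to $N'$, and it determines $h_j$ for $j\in\mathsf S\setminus\mathsf E$.
- The vector $y\in N^\perp$ with $Ay=G(r)$.
- The family $(h_j)_{j\in\mathsf E}$.

Consider the map $z\mapsto(\bar H_jz/\|\bar H_jz\|)_{j\in\mathsf E}$, on the unit vectors of $N\cap(N')^\perp$ where it is defined. The family $(h_j)_{j\in\mathsf E}$ lies in the closure of its image. To see this, project $\sum_lt^lz_l$ onto $N\cap(N')^\perp$, normalize, and let $t\to0$. This closure has dimension at most $\dim N-\dim N'-1$, also when $\mathsf E$ is empty.

The states considered therefore lie in a semialgebraic set of dimension at most
$$\dim N'+(m-\dim N)+(\dim N-\dim N'-1)=m-1 .$$
The same bound holds for their loads. There are finitely many choices of index sets. By Theorem 2, there is thus a semialgebraic set $Z_1$ of dimension less than $m$ outside which every attainable solution is strictly complementary.

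**Step 2: coordinates for a pattern.** Fix a pattern for which the affine space
$$V=\{x:u_{i0}(x)=0\ (i\in\mathsf P),\ \bar u_j(x)=0\ (j\in\mathsf B)\}$$
is nonempty. It is parallel to $N$, so $V\times N^\perp$ has dimension $m$. Let $U$ be the open subset of $V\times N^\perp$ defined by
$$u_{i0}(x)>0\ \ (i\notin\mathsf P),\qquad \bar u_j(x)\ne0\ \ (j\in\mathsf S),\qquad H_iy>0\ \ (i\in\mathsf P).$$
Take $v=x$, and apply (13) with $(a,b)=Ay$ and $h_j=\bar u_j(x)/\|\bar u_j(x)\|$. This is a semialgebraic bijection from $U$ onto the strictly complementary centered states with the given pattern. Let $\Psi_0(x,y)$ be the load of this state.

Let $U'\subset U$ be the open set on which every block $j$, loaded or not, satisfies:

- $\bar u_j(x)\ne0$, if $\bar u_j$ does not vanish identically on $V$;
- $\bar H_jy\neq0$, if $\bar u_j$ vanishes identically on $V$ and $\bar H_j\ne0$.

In the second case $\bar H_j$ vanishes on $N$, hence not on $N^\perp$. So $U\setminus U'$ lies in finitely many proper affine subspaces.

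For $\mu>0$, every $v\in\mathbb R^m$ can be written uniquely as $v=x+\mu y$ with $(x,y)\in V\times N^\perp$. We claim that, near each point of $U'\times\{0\}$, the reaction $R_\mu(H(x+\mu y)+w)$ is the restriction to $\mu>0$ of an analytic function of $(x,y,\mu)$, which equals (13) at $\mu=0$.

First, $\beta_j=\|\bar u_j(x+\mu y)\|$ has such an extension. Either $\bar u_j(x)\neq0$, or $\beta_j=\mu\|\bar H_jy\|$, where $\|\bar H_jy\|$ is analytic on $U'$. For $i\notin\mathsf P$, the implicit function theorem applied to (6) makes $\sigma_i$ analytic and positive. Hence $r_i$ is analytic and vanishes at $\mu=0$.

For $i\in\mathsf P$, set $\sigma_i=\mu\tau_i$ and divide the first equation of (6) by $\mu$. This gives
$$H_iy=\sum_{j\in\mathsf B_i}\chi(\tau_i,\|\bar H_jy\|)+\sum_{j\in\mathsf S_i}\Bigg(\tau_i+\frac{\mu\tau_i^2}{\sqrt{\mu^2\tau_i^2+\beta_j^2}+\beta_j}\Bigg).$$
The right-hand side is analytic. At $\mu=0$ it reduces to that of (13) and has a positive derivative in $\tau_i$. So $\tau_i$ is analytic. The same holds for $r_{i0}=1/\tau_i$ and for $\bar r_j$, after cancelling $\mu$ in (6) when $j\in\mathsf B$. The claim follows.

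Consequently, the load of this central point extends to an analytic function $\Psi(x,y,\mu)$ with $\Psi(\cdot,\cdot,0)=\Psi_0$.

**Step 3: the paths.** Let $Z$ be the closure of the union of $Z_1$, the sets $\Psi_0(U\setminus U')$, and the critical values of $\Psi_0$ on $U'$, over all patterns. Then $\dim Z<m$.

Let $f\notin Z$. By Step 1 and Theorem 2, the attainable solutions are exactly the strictly complementary centered ones. They correspond to the roots of $\Psi_0=f$ in the sets $U'$. These roots are regular, hence isolated, hence finite in number, say $q$.

Near each root, the implicit function theorem gives a locally unique solution of $\Psi(x,y,\mu)=f'$, analytic in $(\mu,f')$ near $(0,f)$. For $\mu>0$ it yields a central point with load $f'$. In particular, all $q$ solutions are limit points.

For $(\mu,f')$ close enough to $(0,f)$ there is no other central point. Otherwise, by Proposition 1(i), a sequence of other central points, with $(\mu_k,f^k)\to(0,f)$, would converge to an attainable solution. Let $(x,y)\in U'$ represent this solution, and write $v^k=x^k+\mu_ky^k$. Lemma 2(a) gives $Ay^k\to Ay$, so $(x^k,y^k)\to(x,y)$. This contradicts local uniqueness, and proves (ii). Letting $\mu\to0$ with $f'$ fixed proves (iii).

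**Step 4: parity.** For small $\mu>0$, the map $T$ of Proposition 1 has exactly $q$ zeros. Near each of them, $T(x+\mu y)=f-\Psi(x,y,\mu)$. The map $(x,y)\mapsto x+\mu y$ is an affine bijection, so $T$ has a nonsingular Jacobian at each zero. The $q$ local degrees are $\pm1$ and their sum is one. Hence $q$ is odd. □

We now show that small friction restores a unique limit. Multiplying all friction coefficients by $\eta\in(0,1]$ replaces $(\bar H_j,\bar w_j)$ by $(\eta\bar H_j,\eta\bar w_j)$. Below, $\bar H_j$ and $\bar u_j(\cdot)$ keep their values at $\eta=1$.

Let $v^0$ solve the frictionless problem, that is, minimize $\frac12v^\top Mv+f^\top v$ subject to $u_{i0}(v)\ge0$ for all $i$. Let $\mathsf I$ be its active set, let $H_{\mathsf I}$ have rows $H_i$, $i\in\mathsf I$, and put
$$\Lambda=\{\lambda\in\mathbb R_+^{\mathsf I}:H_{\mathsf I}^\top\lambda=Mv^0+f\},\qquad V^0=\{x:u_{i0}(x)=0,\ i\in\mathsf I\}.$$
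Among the blocks of the contacts in $\mathsf I$, let $\mathsf S^0$ consist of those with $\bar u_j(v^0)\neq0$, and $\mathsf B^0$ of the others. Set $\omega_i=|\mathsf S_i^0|+2|\mathsf B_i^0|$.

**Assumption 2.** *The set $\Lambda$ contains a vector with positive components, and $\bar u_j$ vanishes on $V^0$ for every $j\in\mathsf B^0$.*

This holds for almost every $f$. If it fails, then either $H_{\mathsf I}^\top\lambda$ lies on the relative boundary of the cone $H_{\mathsf I}^\top\mathbb R_+^{\mathsf I}$, or $v^0$ lies in one of finitely many proper affine subspaces of $V^0$. Since $\dim V^0+\operatorname{rank}H_{\mathsf I}=m$, the load $f=H_{\mathsf I}^\top\lambda-Mv^0$ then lies in a set of dimension less than $m$.

**Theorem 4.** *Consider Coulomb's law under Assumptions 1 and 2. There is $\eta_0>0$, depending on $f$ and the other data, such that for $0<\eta<\eta_0$ there is exactly one attainable solution. It is strictly complementary, and all central points with load $f$ converge to it as $\mu\to0$. As $\eta\to0$, its normal reactions on $\mathsf I$ tend to the maximizer of $\sum_{i\in\mathsf I}\omega_i\log\lambda_i$ on $\Lambda$.*

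*Proof.* Existence follows from Proposition 1, and convergence will follow from uniqueness and Proposition 1(i).

Let $(v^k,r^k)$ be attainable for $\eta_k\to0$. The bound (14) of Appendix A is uniform in $\eta$, so this sequence is bounded. Its cluster points satisfy the frictionless optimality conditions, so $v^k\to v^0$. For large $k$, the contacts outside $\mathsf I$ are open and unloaded.

We show that $r_{i0}^k$ is bounded away from zero for $i\in\mathsf I$. Choose central points $(\tilde v^k,\tilde r^k)$ within $1/k$ of $(v^k,r^k)$, with parameters $\mu_k$. Let $\tilde r_{\mathsf I}^k$ be their normal reactions on $\mathsf I$, and let $\lambda\in\Lambda$ be positive. Since $H_{\mathsf I}^\top\tilde r^k_{\mathsf I}\to H_{\mathsf I}^\top\lambda$, there are $\lambda^k\to\lambda$ with $H_{\mathsf I}^\top\lambda^k=H_{\mathsf I}^\top\tilde r^k_{\mathsf I}$. Using $\tilde u_{i0}^k=H_i(\tilde v^k-v^0)$ and (7), we get
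$$\sum_{i\in\mathsf I}\lambda_i^k\tilde u_{i0}^k=\sum_{i\in\mathsf I}\tilde r_{i0}^k\tilde u_{i0}^k\le2\nu\mu_k .$$
Thus $\tilde u^k_{i0}=O(\mu_k)$, and the lower bound in (7) proves the assertion.

For large $k$ we therefore have $\mathsf P=\mathsf I$ and $v^k\in V^0$, and the blocks of $\mathsf S^0$ slide. For $j\in\mathsf B^0$, we have $\bar u_j(v^k)=0$, and $\bar H_j$ vanishes on $\ker H_{\mathsf I}\supset N$. Such a block cannot be released, so it is stuck by Theorem 2. The solution is thus strictly complementary with pattern $(\mathsf I,\mathsf B^0)$, and $N=\ker H_{\mathsf I}$.

As in Step 2 above, represent it by $(v^k,y^k)\in V^0\times N^\perp$, and denote the load map by $\Psi_0^\eta$. The numbers $H_iy^k=g_i(r^k)$ stay in a compact subset of $(0,\infty)$. Hence $y^k$ is bounded. By (13), $r_{i0}$ is a smooth function of $H_iy$ and of the numbers $\eta\|\bar H_jy\|$, $j\in\mathsf B_i^0$. The friction forces enter the load with a factor $\eta$. Consequently, near any $(v^0,y)$ with $H_{\mathsf I}y>0$, the map $\Psi_0^\eta$ differs from
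$$\Psi^0_0(x,y)=\sum_{i\in\mathsf I}\frac{\omega_i}{H_iy}H_i^\top-Mx$$
by a map whose norm and Lipschitz constant are $O(\eta)$.

Every cluster point $y^0$ of $y^k$ satisfies $\Psi_0^0(v^0,y^0)=f$. This is the optimality condition for $\lambda_i=\omega_i/(H_iy^0)$ to maximize $\sum_i\omega_i\log\lambda_i$ on $\Lambda$. So $y^0$ does not depend on the sequence, $y^k\to y^0$, and the normal reactions have the stated limit.

The derivative of $\Psi^0_0$ at $(v^0,y^0)$ is
$$(\xi,\zeta)\in N\times N^\perp\ \longmapsto\ -M\xi-H_{\mathsf I}^\top\Delta H_{\mathsf I}\zeta,$$
with $\Delta$ positive diagonal. If the image vanishes, multiplication by $\xi^\top$ gives $\xi=0$, and then $\zeta=0$. The derivative is thus invertible. For small $\eta$, the map $\Psi_0^\eta$ is therefore injective on a fixed neighborhood of $(v^0,y^0)$. Two distinct attainable solutions cannot exist along a sequence $\eta_k\to0$. □

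## 7 Examples

Assumption 1 holds in each of the following examples.

**Example 1: a continuum of solutions with one limit.** Let $\theta=\mathbf 1$, $M=I_2$ and $f=(1,-\varphi)$ with $\varphi>0$. Take two contacts with
$$u_{i0}=v_1,\qquad \bar u_i=\alpha_iv_2,\qquad 0<\alpha_1<\alpha_2 .$$
Every solution has $v_1=0$ and $r_{10}+r_{20}=1$. For $\varphi>\alpha_1$ there is a continuum of sliding solutions, with $v_2=\varphi-\alpha_1r_{10}-\alpha_2r_{20}>0$.

Releasability forces both contacts to be loaded, and the two blocks to be both saturated or both stuck. Let $\bar\alpha=(\alpha_1+\alpha_2)/2$. In the saturated case, centering gives $r_{10}=r_{20}=\frac12$, and $v_2=\varphi-\bar\alpha\ge0$. In the stuck case, (13) with $y=(a,b)$ gives
$$\varphi=\frac{\sum_i\alpha_i(1-p_i)}{\sum_i(1+p_i)},\qquad p_i=\frac{1}{1+2\alpha_ib/a},\qquad b>0 .$$
This quotient increases from $0$ to $\bar\alpha$ with $b/a$. There is thus exactly one attainable solution for each $\varphi$, and it slides precisely when $\varphi>\bar\alpha$. The convex relaxation, in contrast, stays at rest up to $\varphi=\alpha_2$.

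At $\varphi=\bar\alpha$ the limit has $v=0$ and both blocks saturated, although reactions in $\operatorname{int}\mathcal F$ are compatible with $v=0$. For Coulomb's law, the limit therefore need not be the analytic center of the reactions compatible with its velocity, even if a strictly complementary one exists.

**Example 2: three limits.** Take one contact with $\theta=1$, $H=I_2$, $w=0$, and
$$M=\begin{pmatrix}5&-2\\-2&1\end{pmatrix},\qquad f=(3,-2).$$
This is a configuration of Painlevé type. It has the three solutions
$$(v,r)=((1,4),(0,0)),\qquad ((0,1),(1,-1)),\qquad ((0,0),(3,-2)).$$
They are strictly complementary and persist for nearby loads. They are centered because $H$ is invertible. So $q\ge3$ can occur in Theorem 3 on an open set of loads.

**Example 3: intermediate laws.** Let $\theta_1=\theta_2=\vartheta\in(0,1)$, $\kappa=1-\vartheta$ and $M=I_2$. Take
$$u_{10}=v_2+\kappa(1+v_1),\quad \bar u_1=(1+v_1,0),\qquad u_{20}=v_2+\kappa,\quad \bar u_2=(1,v_1).$$
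Near $v=0$ we have $c_1=v_2$ and $c_2=v_2-\kappa\big(\sqrt{1+v_1^2}-1\big)$.

Put $\mu=s^2$ and $v=(s\xi,s^2\zeta)$, with $\zeta>\kappa\xi^2/2$. By (6), the reaction and the load are analytic in $(\xi,\zeta,s)$ near $s=0$. At $s=0$,
$$r_{10}=\frac1\zeta,\qquad r_{20}=\frac1{\zeta-\kappa\xi^2/2},\qquad f=(-\vartheta r_{10},\,r_{10}+r_{20}).$$
The Jacobian of $f$ in $(\xi,\zeta)$ is nonsingular when $\xi\neq0$. Hence, for every load $f=(-\vartheta a,a+b)$ with $0<a<b$, an exact central path converges to the strictly complementary solution with $v=0$, $r_{10}=a$ and $r_{20}=b$.

Both rows of $A_\kappa$ equal $(0,1)$, while $G(r)=(1/a,1/b)$. The limit is not centered. For each $\vartheta\in(0,1)$, transversality therefore cannot be dropped from Theorem 1(ii), even for generic loads.

## 8 Conclusion

The selection of reactions by the central path survives the loss of convexity, with the analytic center replaced by the tilted problem (10). For Coulomb's law the description is exact: centering and releasability characterize the attainable solutions for every load. Under the Slater hypothesis, they also characterize the limits of the exact paths for almost every load.

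For exceptional loads, we have not determined which attainable solutions are limits of exact paths. For the intermediate laws, Theorem 1 gives only necessary conditions. All the results concern central points. The iterates of an infeasible predictor-corrector method, which also violate the kinematic equation, require a separate analysis.

## A Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* By (5), the condition $c_i(u)>0$ is necessary. Fix $r_{i0}=\mu/\sigma>0$. The map $\bar r_j\mapsto\mu\gamma_j(r)$ is a bijection from the open ball of radius $r_{i0}$ onto the whole space.

Put $b=\|\bar u_j\|$ and $\ell=\sigma+\sqrt{\sigma^2+b^2}$, so that $\ell^2-b^2=2\sigma\ell$. For $\bar r_j=-r_{i0}\bar u_j/\ell$ we find $r_{i0}^2-\|\bar r_j\|^2=2\mu r_{i0}/\ell$. Hence
$$\mu\gamma_j(r)=\bar u_j,\qquad \frac{2\mu}{r_{i0}+\|\bar r_j\|}=\ell-b=\chi(\sigma,b).$$
Thus (5) is equivalent to (6).

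For $\sigma>0$ and $b\ge0$, we have $\partial_\sigma\chi\ge1$ and $\sigma\le\chi(\sigma,b)\le2\sigma$. This gives existence, uniqueness and continuity of the root, as well as the inequalities in (7). The equality in (7) follows from $-r^\top\nabla F(r)=2\nu$. □

*Proof of Proposition 1.* Let $u^\circ=Hv^\circ+w$ and
$$\alpha=\min_i\Big(u^\circ_{i0}-\sum_{j\in J_i}\|\bar u^\circ_j\|\Big)>0.$$
The set $\Omega$ is open and convex, and it contains $v^\circ$. For $v\in\Omega$ and $r=R_\mu(u)$, we have $r^\top u\le2\nu\mu$ by (7), and $r^\top u^\circ\ge\alpha\sum_ir_{i0}$. Therefore
$$(v-v^\circ)^\top T(v)\ \ge\ (v-v^\circ)^\top(Mv+f)-2\nu\mu+\alpha\sum_ir_{i0}. \tag{14}$$
At a central point with load $f$, the left-hand side vanishes. Since $M$ is positive definite, (i) follows.

Fix $\mu>0$. As $r_{i0}\ge\mu/c_i(u)$, the right-hand side of (14) is positive outside a compact subset of $\Omega$. Choose a bounded open set containing this compact set and $v^\circ$, with closure in $\Omega$. The straight homotopy from $T$ to $v\mapsto v-v^\circ$ has no zero on its boundary. This proves (ii).

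By (i) and (ii), limit points exist. The triples $(v,r,\mu)$ given by the central points with load $f$ form a semialgebraic set. By the curve selection lemma [4, Section 2.5], each limit point is the end of a continuous semialgebraic arc in this set. Along the arc, $\mu$ is positive and tends to zero. Being semialgebraic, it is strictly monotone near the end and can serve as the parameter. This proves (iii). □
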